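# Optimal Meta Learning of the Support Union for Precision Matrices with Independent Random Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the support union of $K$ Gaussian tasks in dimension $N$, each with its own random precision matrix and only $n$ samples. The entries of the precision matrix are independent with arbitrary unknown distributions, and its spectrum is bounded. Heterogeneity between tasks need not be small, edges may have mean zero, and no incoherence condition is imposed. In this regime the pooled covariance does not determine the support union. If every edge has root-mean-square weight at least $\omega$, we prove that

$$K\in\Theta\left(\Big(\frac1{\omega^2}+\frac1{n^2\omega^4}\Big)\log N\right)$$

tasks are necessary and sufficient for every $n\ge 12$, even when the degree is much larger than $n$. The same holds for every $n\ge2$ up to a factor $\log^4(e/\omega)$. Both estimators run in polynomial time. They use exact identities obtained by regressing all remaining variables on a few chosen ones. We also prove that one sample per task identifies the whole task distribution and, for fixed $\omega$, gives the support union from $O(\log N)$ tasks.

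## 1 Introduction

The support of a Gaussian precision matrix is the conditional independence graph of the variables. Data often come from many related tasks, such as patients or experiments, with a few samples each. Meta learning uses these auxiliary tasks to find the support union, the set of edges that any task can have. A novel task then only has to be searched within this set.

Zhang, Zheng and Honorio [17] introduced this problem with random precision matrices. They showed that the graphical lasso on the pooled samples succeeds with $n\in O((\log N)/K)$, the other parameters being fixed. Their guarantee has three restrictions. First, heterogeneity must be small: the pooled covariance must differ from the inverse of a common sparse matrix by at most a small multiple of the weakest edge weight. Second, every edge must appear in that common matrix, which excludes edges with symmetric random signs. Third, the common matrix must be incoherent. The first two restrictions come from the pooled covariance itself (Section 2.2).

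Pooling has also been analyzed for regression, Ising models and principal components [15, 16, 2]. Multi-task methods instead estimate every precision matrix [8, 10, 3]. The closest results with unrestricted heterogeneity are those of Tran, Abramenko and Jung [14], who measure edges in mean square as we do, and of Ren, Kang, Fan and Lv [11]. Both regress a node on its neighbors within each task, so $n$ must exceed the degree $d$. For instance, [14] assumes $n>3d$ and uses exhaustive search.

In this paper, we determine the optimal number of tasks when the entries of the precision matrix vary independently. This covers the random edge deletion simulated in [17], as well as random signs and random diagonals. We reverse the regression, predicting all other variables from a few chosen ones. This takes only a few samples. Its residual covariance is independent of the chosen rows of the precision matrix, so averaging over tasks gives exact equations for the moments of those rows.

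That independence is the basis of the cavity method for disordered systems [1], and we use it for estimation. The other ingredients are standard: the sweep operator [7], iterative hard thresholding [9], forward selection [13], and corrections whose bias is a product of two errors [6]. The term $n^{-2}\omega^{-4}$ is the familiar chi-square detection rate [11]. The difficulty is to attain it when no task has enough samples to adjust for its own neighbors.

There are three contributions. Firstly, for all $n\ge12$ we give an efficient estimator and a matching lower bound (Theorems 1 and 2). In particular, about $1/\omega$ samples per task are as useful as observing each matrix exactly, although the degree can be of order $1/\omega^2$. Secondly, two samples per task attain the optimal rate up to a logarithmic factor in $\omega$ (Theorem 3). Thirdly, one sample per task still suffices with $K\in O(\log N)$ (Theorem 4). Unlike [17], we require Gaussian data and independent entries.

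## 2 Preliminaries

Table 1 collects the notation.

**Table 1. Notation**

| Notation | Description |
|---|---|
| $\lVert\cdot\rVert_2,\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_{\rm op}$ | Euclidean, Frobenius and operator norms |
| $a_V,\ A_{UV}$ | Subvector and submatrix, padded with zeros when needed |
| $\mathrm{Diag}(a)$ | Diagonal matrix with diagonal $a$ |
| $A\odot B$ | Entrywise product |
| $c,\ C$ | Positive constants depending only on $\kappa$ (Assumption 1), which may change between uses |
| $a\asymp b$ | $cb\le a\le Cb$ |
| $L$ | $\log(N/\delta)$, for a failure probability $\delta\in(0,1/2]$ |

### 2.1 Gaussian Tasks with Random Precision Matrices

**Definition 1.** A *task distribution* $P$ is the law of a positive definite $N\times N$ matrix $\Omega$ whose entries $\Omega_{ij}$, $i\le j$, are independent. A *task* consists of an unobserved $\Omega\sim P$ and $n$ samples that are i.i.d. $\mathcal N(0,\Omega^{-1})$ given $\Omega$. We write

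$$\mu_{ij}=\mathbb E\Omega_{ij},\qquad v_{ij}=\mathrm{Var}\,\Omega_{ij},\qquad \omega_{ij}=(\mathbb E\Omega_{ij}^2)^{1/2}.$$

The *support union* is $S=\{(i,j):\omega_{ij}>0\}$.

Let $\mu_i=(\mu_{ik})_{k\ne i}$, $v_i=(v_{ik})_{k\neq i}$ and $\partial i=\{k\ne i:(i,k)\in S\}$.

### 2.2 Problem Setting

We observe $K$ independent tasks from an unknown $P$ and must recover $S$. Two examples show that the pooled covariance $\mathbb E\Omega^{-1}$ is insufficient.

*Pooling can lose every edge.* If the off-diagonal entries have symmetric distributions, changing the sign of any variable preserves $P$. Hence $\mathbb E\Omega^{-1}$ is diagonal, whatever $S$ is.

*Pooling can create edges.* Take the path $1$–$2$–$3$ with diagonal entries $2$ and edge weights $2u,2u'$. Let $u,u'$ independently equal $r\in(0,1/3]$ with probability $0.9$, and $0$ otherwise. With $t=(1-u^2-u'^2)^{-1}$, the $(1,3)$ entry of $(\mathbb E\Omega^{-1})^{-1}$ is a nonzero multiple of

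$$\mathbb E[uu't]\,\mathbb E[t]-\mathbb E[ut]\,\mathbb E[u't].$$

This is nonzero because $(1-r^2)^2\ne1-2r^2$.

## 3 The Cavity Estimation Method

Fix a set $U$ of variables with complement $V$, and define

$$G=(\Omega_{VV})^{-1},\qquad Q=\begin{pmatrix}\Omega_{UU}-\Omega_{UV}G\Omega_{VU}&\Omega_{UV}G\\ G\Omega_{VU}&-G\end{pmatrix}.$$

Up to signs, the blocks of $Q$ are the marginal precision on $U$, the coefficients of the regression of $V$ on $U$, and the residual covariance. Let the columns of $X$ be $m=\lfloor n/2\rfloor$ samples of a task, with row blocks $X_U,X_V$, and put $W=X_UX_U^T$. Define a symmetric matrix $\hat Q$ by

$$\hat Q_{UU}=(m-|U|-1)W^{-1},\quad \hat Q_{VU}=-X_VX_U^TW^{-1},\quad \hat Q_{VV}=-\frac{X_V(I-X_U^TW^{-1}X_U)X_V^T}{m-|U|}.$$

Another $m$ samples of the same task give $\hat Q'$. For $i\in U$ and current guesses $\hat\mu_i,\hat v_i$, set

$$p_i=e_i+(\hat\mu_i)_V,\qquad D_i=\mathrm{Diag}((\hat v_i)_V),\qquad M_i=p_ip_i^T-D_i .$$

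Let $\mathrm{MoM}$ be the coordinatewise median of means over a fresh batch of tasks. Let $\mathcal H$ keep the $s$ coordinates of largest magnitude and then project onto a Euclidean ball. The tuning parameters, including $s$ and $q\asymp n$ for large $n$, are fixed in Appendix B.

**Step 1.** For each $i$, take $U=\{i\}$ and iterate $\hat\mu_i\leftarrow\mathcal H\big(\hat\mu_i+\mathrm{MoM}[(\hat Qp_i)_V]\big)$, starting from zero.

**Step 2.** With the same $U$, iterate $\hat v_i\leftarrow\mathcal H\big(\hat v_i+\mathrm{MoM}[((\hat QM_i\hat Q')_{kk})_{k\in V}]\big)$, starting from zero.

**Step 3.** For each pair $i<j$, let $U$ contain $i$, $j$ and the indices of the $q$ largest entries of each of $\hat v_i,\hat v_j$. Output

$$\tilde\mu_{ij}=\mathrm{MoM}[p_i^T\hat Qp_j],\qquad \hat\omega_{ij}=\big(\mathrm{MoM}[\mathrm{tr}(M_i\hat QM_j\hat Q')]\big)_+^{1/2}.$$

The estimate $\hat S$ consists of the diagonal and the pairs with $\hat\omega_{ij}>\omega/2$.

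## 4 Theoretical Results

### 4.1 Assumptions

The parameters $\kappa\ge1$ and $\omega\in(0,1]$ are known.

**Assumption 1.** $I\preceq\Omega\preceq\kappa I$ almost surely.

**Assumption 2.** $\omega_{ij}\ge\omega$ for all $(i,j)\in S$.

Since $\sum_j\omega_{ij}^2\le\kappa^2$, all degrees are at most $d:=\lfloor\kappa^2/\omega^2\rfloor$. No further sparsity is assumed.

### 4.2 Main theorems

The method rests on the following identities. Complete proofs of all statements are in the appendices.

**Lemma 1.** Fix $U$ and the guesses. Put $\Delta_i=(\mu_i-\hat\mu_i)_V$ and $R_i=\mathrm{Diag}((v_i-\hat v_i)_V)+\Delta_i\Delta_i^T$. For $i\in U$, and for $j\in U\setminus\{i\}$,

$$\mathbb E(Qp_i)_V=\mathbb E[G]\Delta_i,\qquad \mathbb E(QM_iQ)_{VV}=\mathbb E[GR_iG],\tag{1}$$

$$\mathbb E\,p_i^TQp_j=\mu_{ij}-\Delta_i^T\mathbb E[G]\Delta_j,\tag{2}$$

$$\mathbb E\,\mathrm{tr}(M_iQM_jQ)=\omega_{ij}^2-2\mu_{ij}\Delta_i^T\mathbb E[G]\Delta_j+\mathbb E\,\mathrm{tr}(R_iGR_jG).\tag{3}$$

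#### 4.2.1 THE OPTIMAL NUMBER OF TASKS

**Theorem 1.** Under Assumptions 1 and 2, let $n\ge12$, $0<\epsilon\le\omega/12$ and

$$K\ge C\Big(\frac1{\epsilon^2}+\frac1{n^2\epsilon^4}\Big)\log\frac N\delta .$$

With probability at least $1-\delta$, all pairs $i<j$ satisfy

$$|\tilde\mu_{ij}-\mu_{ij}|\le C\epsilon,\qquad |\hat\omega_{ij}-\omega_{ij}|\le C\epsilon .$$

In particular, taking $\epsilon=c\omega$ gives $\hat S=S$.

*Proof sketch.* By (1), Steps 1 and 2 solve well-conditioned sparse linear systems. By (2) and (3), their errors affect Step 3 only through products. Putting the most variable neighbors in $U$ reduces the variance of the final statistic to $O(\omega_{ij}^2+n^{-2})$. ∎

**Theorem 2.** Let $\kappa\ge3$, $\omega\le1/2$, $N\ge16$, $n\ge1$ and

$$K\le\frac18\Big(\frac1{\omega^2}+\frac1{n^2\omega^4}\Big)\log N .$$

Every estimator has $\mathbb P(\hat S\ne S)\ge1/2$ for some task distribution satisfying Assumptions 1 and 2.

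*Proof sketch.* Strong edges that rarely occur force the first term. A weak edge with a random sign forces the second. ∎

Thus the method is minimax optimal for every $n\ge12$. Doubling $n$ divides the number of tasks by about four until $n\asymp1/\omega$, and brings no further gain in order after that.

#### 4.2.2 ONE OR TWO SAMPLES PER TASK

For very small $n$, the matrix $\hat Q$ is undefined or has infinite variance, so other estimators are needed.

**Theorem 3.** Under Assumptions 1 and 2, let $n=2$ and

$$K\ge C\omega^{-4}\log^4(e/\omega)\log(N/\delta).$$

A polynomial-time estimator recovers $S$ with probability at least $1-\delta$.

*Proof sketch.* The Gaussian normalizing constant couples all entries of $\Omega$. Weighting the first sample by the absolute value of coordinate $i$ of the second exactly cancels its dependence on row $i$. This leaves a sparse regression for $(\mu_i,v_i)$. ∎

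**Theorem 4.** Let $n=1$ and let Assumption 1 hold.

(i) The distribution of a sample determines $P$.

(ii) Under Assumption 2, $S$ can be recovered with probability at least $1-\delta$ whenever

$$K\ge\exp\big(C\omega^{-2}\log(e/\omega)\big)\log(N/\delta).$$

*Proof sketch.* Without the weight, the cancellation fails only by a bounded factor. At large values of the variables, a true edge contributes more than this factor. ∎

### 4.3 Computational Complexity

The estimators of Theorems 1 and 3 use only least squares, sorting and medians, and run in time polynomial in $N,n,K$. The estimator of Theorem 4 searches over neighborhoods and takes time $KN^{O(d)}$.

## 5 Conclusion

For precision matrices with independent entries, strong heterogeneity does not force the sample size per task to grow with the degree. We determined the optimal number of tasks up to constants for $n\ge12$, and up to a logarithmic factor in $\omega$ for $n\ge2$. For $n=1$ the dependence on $N$ is optimal, but we do not know whether the dependence on $1/\omega$ can be polynomial. Models with dependent entries, such as random graph Laplacians, are not covered.

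## Appendix A. Proof of Lemma 1

Let $u_i=\Omega_{Vi}-(\hat\mu_i)_V$. Block multiplication gives

$$(Qp_i)_V=Gu_i,\qquad p_i^TQp_j=\Omega_{ij}-u_i^TGu_j .$$

Consequently $(QM_iQ)_{VV}=G(u_iu_i^T-D_i)G$, and

$$\mathrm{tr}(M_iQM_jQ)=(\Omega_{ij}-u_i^TGu_j)^2-u_i^TGD_jGu_i-u_j^TGD_iGu_j+\mathrm{tr}(D_iGD_jG).\tag{4}$$

The right side equals

$$\Omega_{ij}^2-2\Omega_{ij}u_i^TGu_j+\mathrm{tr}\big((u_iu_i^T-D_i)G(u_ju_j^T-D_j)G\big).$$

The quantities $\Omega_{ij},u_i,u_j,G$ depend on disjoint sets of entries, so they are independent. Also $\mathbb Eu_i=\Delta_i$ and $\mathbb Eu_iu_i^T-D_i=R_i$. Taking expectations proves (1)–(3). ∎

## Appendix B. Proof of Theorem 1

### B.1 Preliminaries

Assumption 1 gives $\kappa^{-1}I\preceq G\preceq I$ and $\|Q\|_{\rm op}\le C$. Let $r_{ik}=\operatorname{ess\,sup}|\Omega_{ik}-\mu_{ik}|$. By independence, the entries of a row can approach these suprema simultaneously. Since $\|\Omega-\mathbb E\Omega\|_{\rm op}\le\kappa$,

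$$\sum_kv_{ik}\le\sum_kr_{ik}^2\le\kappa^2.\tag{5}$$

The median of means at *accuracy* $\gamma$ and *level* $\alpha$ is the median of $\lceil8\log(1/\alpha)\rceil$ averages of $\lceil4/\gamma^2\rceil$ independent copies. By the Chebyshev and Hoeffding inequalities, it is within $\gamma$ standard deviations of the mean with probability at least $1-\alpha$.

**Lemma 2.** Let $m\ge\max\{6,3|U|\}$. Given $\Omega$, the matrix $\hat Q$ is unbiased for $Q$, and for all matrices $A,B$,

$$\mathrm{Var}\big(\mathrm{tr}(A\hat Q)\mid\Omega\big)\le C\|A\|_F^2/n,\tag{6}$$

$$\mathrm{Var}\big(\mathrm{tr}(A\hat QB\hat Q')\mid\Omega\big)\le C\|AQB\|_F^2/n+C\|A\|_F^2\|B\|_F^2/n^2,\tag{7}$$

where $A,B$ are symmetric in (7).

*Proof.* Put $\nu=m-|U|\ge\max\{4,2m/3\}$ and $\Theta=Q_{UU}\preceq\kappa I$. We treat the three blocks separately.

The matrix $W$ is Wishart with $m$ degrees of freedom and scale $\Theta^{-1}$. The inverse Wishart formulas [12] give $\mathbb EW^{-1}=\Theta/(\nu-1)$ and, for symmetric $A$,

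$$\mathrm{Var}\,\mathrm{tr}(A\hat Q_{UU})=\frac{2(\mathrm{tr}A\Theta)^2+2(\nu-1)\mathrm{tr}(A\Theta A\Theta)}{\nu(\nu-3)}\le \frac{C\|A\|_F^2}{n}.$$

Next, $X_V=-G\Omega_{VU}X_U+Z$, where $Z$ has independent $\mathcal N(0,G)$ columns and is independent of $X_U$. So $\hat Q_{VU}-Q_{VU}=-ZX_U^TW^{-1}$ is centered with covariance $\mathbb E[W^{-1}]\otimes G$. Finally, $-\nu\hat Q_{VV}$ is Wishart with $\nu$ degrees of freedom and scale $G$. This proves unbiasedness and (6).

For (7), expand in the conditionally independent errors $E=\hat Q-Q$ and $E'=\hat Q'-Q$. The linear terms are bounded by (6). Applying (6) first to $E'$ and then to each entry of $AEB$ bounds the variance of $\mathrm{tr}(AEBE')$ by

$$C\,\mathbb E\|AEB\|_F^2/n\le C\|A\|_F^2\|B\|_F^2/n^2.\qquad∎$$

In $\mathcal H$, take $s=d(1+\lceil4\kappa^4\rceil)$ and the ball of radius $\kappa^2$ about zero. Put $\rho=1-1/(2\kappa^2)$.

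**Lemma 3.** Let $\kappa^{-2}I\preceq\Gamma\preceq I$, and let $\theta$ be $d$-sparse with $\|\theta\|_2\le\kappa^2$. If $x=\theta'+\Gamma(\theta-\theta')+e$, then

$$\|\mathcal H(x)-\theta\|_2\le\rho\|\theta'-\theta\|_2+2\max_{|J|\le s+d}\|e_J\|_2 .$$

*Proof.* Let $J$ be the union of the retained coordinates and $\mathrm{supp}(\theta)$. Then

$$\|x_J-\theta\|_2\le(1-\kappa^{-2})\|\theta'-\theta\|_2+\|e_J\|_2.$$

At most $d$ coordinates of $x_J$ are discarded. Each is no larger in magnitude than at least $s-d$ retained coordinates outside $\mathrm{supp}(\theta)$. The discarded part therefore has norm at most

$$\sqrt{d/(s-d)}\,\|x_J-\theta\|_2\le\|x_J-\theta\|_2/(2\kappa^2).$$

Projection onto the ball cannot increase the distance to $\theta$. ∎

### B.2 Batch sizes

Discarding samples if necessary, assume $12\le n\le1/\epsilon$. Put $\eta=n\epsilon^2\le\epsilon$. It suffices to use $CL/\eta^2$ tasks. Note that $d\le C/\epsilon^2$.

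Run each of Steps 1 and 2 for $T=\lceil\log(1/\epsilon)/\log(1/\rho)\rceil$ rounds. Round $t$ uses accuracy $\eta\rho^{-(T-t)/2}$ and level $\delta N^{-2}2^{t-T-3}$. Step 3 uses accuracy $\eta$ and level $\delta/(2N^2)$. Each batch serves all nodes or pairs. The number of tasks is at most

$$C\sum_{t=1}^T(L+T-t)(1+\eta^{-2}\rho^{T-t})\le CL(T^2+\eta^{-2})\le CL/\eta^2 .$$

Given the earlier batches, the guesses and sets $U$ are fixed. A union bound shows that all medians meet their accuracy with probability at least $1-\delta$. We work on this event.

Suppose that in every round the statistic has mean $\Gamma(\theta-\theta')$ up to an error of norm at most $b$, where $\theta'$ is the current iterate. Suppose also that the variances of any $s+d$ coordinates sum to at most $\sigma_*^2$. Iterating Lemma 3 bounds the final error by

$$\kappa^2\rho^T+2\sum_{t=1}^T\rho^{T-t}\big(b+\eta\rho^{-(T-t)/2}\sigma_*\big)\le C(\epsilon+b+\eta\sigma_*).\tag{8}$$

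The projection in $\mathcal H$ keeps $\|p_i\|_2$, $\|u_i\|_2$ and $\|M_i\|_F$ at most $C$.

### B.3 Steps 1 and 2

In Step 1, identity (1) gives $\Gamma=\mathbb EG$ and $b=0$. By (6), coordinate $k$ has variance at most $\mathbb E(Gu_i)_k^2+C/n$. Thus $\sigma_*^2\le C(1+d/n)$, and $\eta\sigma_*\le C(\epsilon+\sqrt n\,\epsilon)\le C\sqrt\epsilon$. By (8),

$$\|\hat\mu_i-\mu_i\|_2^2\le C\epsilon.\tag{9}$$

In Step 2, identity (1) shows that coordinate $k$ has mean

$$\big(\mathbb E[G\odot G](v_i-\hat v_i)\big)_k+\mathbb E(G\Delta_i)_k^2 .$$

The matrix $G\odot G$ is a principal submatrix of $G\otimes G$, so its spectrum lies in $[\kappa^{-2},1]$. By (9), $b\le\|\Delta_i\|_2^2\le C\epsilon$. By (7), coordinate $k$ has variance at most

$$\mathbb E(QM_iQ)_{kk}^2+C\,\mathbb E\|M_iQe_k\|_2^2/n+C/n^2 .$$

The first two terms sum over all $k$ to at most $C$. Hence $\sigma_*^2\le C(1+d/n^2)$, and (8) gives

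$$\|\hat v_i-v_i\|_2\le C\epsilon.\tag{10}$$

### B.4 Step 3

Take $q=\lfloor(m-6)/6\rfloor$, so that $|U|\le m/3$ and $q+1\ge cn$. By (5) and (10), the $(q+1)$-th largest entry of $\hat v_i$ is at most $\kappa^2/(q+1)+C\epsilon$. Since $\epsilon\le1/n$, we obtain

$$\max_{k\in V}\big(v_{ik}+|\hat v_{ik}|\big)\le\frac Cn,\qquad\|D_i\|_F^2\le\frac Cn,\qquad\|\Delta_i\|_2^2\le\frac Cn,\tag{11}$$

and likewise for $j$.

We claim that $\mathbb E(u_i^TGu_j)^4\le C/n^2$. Write $u_i=\Delta_i+\xi$ and $g=Gu_j$. Since $\|g\|_2\le C$, we have $(\Delta_i^Tg)^4\le C/n^2$. Independence of $G$ and $u_j$ gives

$$\mathbb Eg_k^4\le C\,\mathbb Eg_k^2\le C\|\mathbb Eu_ju_j^T\|_{\rm op}\le C/n.$$

The coordinates of $\xi$ are centered and independent, and $\xi$ is independent of $g$. By (5) and (11),

$$\mathbb E(\xi^Tg)^4\le3\,\mathbb E\Big(\sum_{k\in V}v_{ik}g_k^2\Big)^2+\sum_{k\in V}r_{ik}^2v_{ik}\,\mathbb Eg_k^4\le\frac C{n^2},$$

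which proves the claim.

By (11), the last three terms of (4) are at most $C/n$ in magnitude. As $|\Omega_{ij}|\le\kappa$, the second moment of (4) is therefore at most $C(\omega_{ij}^2+n^{-2})$. Moreover,

$$\|M_iQM_j\|_F\le C\big(|p_i^TQp_j|+\|D_i\|_F+\|D_j\|_F\big),$$

whose second moment is at most $C(\omega_{ij}^2+1/n)$. With (7), this yields

$$\mathrm{Var}\,\mathrm{tr}(M_i\hat QM_j\hat Q')\le C(\omega_{ij}^2+n^{-2}).$$

The median of means thus has error at most $C\eta(\omega_{ij}+1/n)\le C(\epsilon\omega_{ij}+\epsilon^2)$. By (9) and (10), $\|R_i\|_F\le C\epsilon$, so the bias in (3) obeys the same bound. Therefore

$$|\hat\omega_{ij}^2-\omega_{ij}^2|\le C(\epsilon\omega_{ij}+\epsilon^2).$$

Divide by $\omega_{ij}$ if $\omega_{ij}\ge\epsilon$, and take square roots otherwise. In both cases $|\hat\omega_{ij}-\omega_{ij}|\le C\epsilon$.

Finally, $p_i^T\hat Qp_j$ has variance at most $C$, and its bias is at most $C\epsilon$ by (2) and (9). Hence $|\tilde\mu_{ij}-\mu_{ij}|\le C\epsilon$. ∎

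## Appendix C. Proof of Theorem 2

One of the following two cases holds.

**Case (i): $K\le(\log N)/(4\omega^2)$.** Fix $\lfloor N/2\rfloor$ disjoint pairs and put each in $S$ independently with probability $1/2$. Let the diagonal of $\Omega$ be $2$. In each task, each selected entry independently equals $1$ with probability $\omega^2$, and $0$ otherwise. Both assumptions hold.

Reveal all $K$ matrices to the estimator. The pairs give independent decision problems, each with Bayes error $\frac12(1-\omega^2)^K\ge\frac12N^{-1/2}$. The probability of getting all of them right is at most $\exp(-\lfloor N/2\rfloor/(2\sqrt N))\le1/2$.

**Case (ii): $K\le(\log N)/(4n^2\omega^4)$.** Choose one pair $\{i,j\}$ uniformly and put $r=\omega/2$. Each task has covariance $\frac12\big(I\pm r(e_ie_j^T+e_je_i^T)\big)$ with a fair sign. The only random entry of $\Omega$ is $\Omega_{ij}=\mp2r/(1-r^2)$, and both assumptions hold.

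Take $\mathcal N(0,I/2)$ as the reference law. By Mehler's formula, the likelihood ratios for correlations $r_1,r_2$ have inner product $(1-r_1r_2)^{-1}$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the divergence of one task from $n$ reference samples is at most

$$\log\frac{(1-r^2)^{-n}+(1+r^2)^{-n}}2=-\frac n2\log(1-r^4)+\log\cosh(n\operatorname{artanh}r^2)\le2n^2r^4 .$$

The mutual information between the pair and the data is thus at most $(\log N)/32$. Fano's inequality gives an error probability of at least

$$1-\frac{(\log N)/32+\log2}{\log\binom N2}\ge\frac12 .\qquad∎$$

## Appendix D. Proof of Theorem 3

Fix $i$ and take $U=\{i\}$. Write $a=\Omega_{ii}$, $w=\Omega_{Vi}$, $\mu=\mu_i$, $v=v_i$, and

$$\beta=-Gw,\qquad\sigma^2=(\Omega^{-1})_{ii}=(a-w^TGw)^{-1}\in[1/\kappa,1].$$

Split the two samples as $(y,z)$ and $(y',z')$, where $y,y'$ are the $i$-th coordinates. Given $\Omega$, the vectors $z-y\beta$ and $z'-y'\beta$ are independent $\mathcal N(0,G)$, independently of $y,y'$. Hence the observable vector

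$$\zeta=\frac{y'z-yz'}{\sqrt{y^2+y'^2}}$$

is $\mathcal N(0,G)$ given $\Omega$. In particular, it is independent of $(a,w)$.

For $\phi(x)=\alpha^Tx+x^TAx+\text{const}$ with $A$ symmetric, put $[\phi]^2=\|\alpha\|_2^2+\|A\|_F^2$. Define $\langle\phi,\psi\rangle=\mathrm{Cov}(\phi(\zeta),\psi(\zeta))$ and

$$h(x)=\mu^Tx+(\mu^Tx)^2+\sum_kv_kx_k^2 .$$

### D.1 Estimating inner products

**Lemma 4.** $\langle\phi,\phi\rangle\ge c[\phi]^2$ and $\mathbb E\big(\phi(\zeta)-\mathbb E\phi(\zeta)\big)^4\le C[\phi]^4$.

*Proof.* Given $G$, the variance is $\alpha^TG\alpha+2\,\mathrm{tr}(AGAG)\asymp[\phi]^2$. This proves the lower bound. Gaussian hypercontractivity bounds the conditional fourth central moment by $C[\phi]^4$. It remains to control the conditional mean $F=\mathrm{tr}(AG)$.

Let $\Omega'$ be an independent copy of $\Omega$ and put $\Xi=\Omega'-\Omega$. Let $G^{kl},F^{kl}$ result from replacing the symmetric entry $(k,l)$ by that of $\Omega'$, a perturbation we call $E$. The resolvent identity gives

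$$G^{kl}-G=-GEG+GEG^{kl}EG.$$

Also $\|G^{kl}\|_{\rm op}\le1$, because $G^{kl}$ has the law of $G$. With $B=GAG$,

$$|F^{kl}-F|\le2|\Xi_{kl}B_{kl}|+\Xi_{kl}^2\big(|B_{kk}|+|B_{ll}|+2|B_{kl}|\big).$$

Since $\sum_l\Xi_{kl}^2\le\kappa^2$, it follows that $\sum_{k\le l}(F^{kl}-F)^2\le C\|A\|_F^2$. We conclude with the fourth-moment Efron–Stein inequality [4], valid for any function of independent variables:

$$\mathbb E(F-\mathbb EF)^4\le C\,\mathbb E\Big(\sum_{k\le l}(F^{kl}-F)^2\Big)^2.\qquad∎$$

Let $\tilde\zeta$ come from a second task. For $R\ge1$, let $\chi_0(y)=\sin(Ry)/(\pi y)$ and $\chi=\chi_0''+\chi_0'$. Define

$$\hat\Gamma(\phi,\psi)=\tfrac12\big(\phi(\zeta)-\phi(\tilde\zeta)\big)\big(\psi(\zeta)-\psi(\tilde\zeta)\big),\qquad\hat b(\phi)=\pi|y'|\,\chi(y)\big(\phi(z)-\phi(\tilde\zeta)\big).$$

The first statistic is unbiased for $\langle\phi,\psi\rangle$. By Lemma 4, its second moment is at most $C[\phi]^2[\psi]^2$.

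**Lemma 5.** $|\mathbb E\hat b(\phi)-\langle\phi,h\rangle|\le Ce^{-R^2/(4\kappa)}[\phi]$ and $\mathbb E\hat b(\phi)^2\le CR^5[\phi]^2$.

*Proof.* Choose the constant in $\phi$ so that $\mathbb E\phi(\zeta)=0$. The factor $\pi\,\mathbb E[|y'|\mid\Omega]=\sqrt{2\pi}\,\sigma$ cancels the normalizing constant of the density of $y$. Thus $\mathbb E\hat b(\phi)=\int\chi H$, where

$$H(t)=\mathbb E\big[e^{-t^2/(2\sigma^2)}\phi(\zeta+t\beta)\big]=\mathbb E\big[\phi(\zeta)\,e^{-tw^T\zeta-at^2/2}\big].\tag{12}$$

The second equality uses the Gaussian shift formula and $\sigma^{-2}+w^TGw=a$. Since $\zeta$ is independent of $(a,w)$,

$$H''(0)-H'(0)=\mathbb E\big[\phi(\zeta)\big((w^T\zeta)^2-a+w^T\zeta\big)\big]=\langle\phi,h\rangle .$$

The first expression in (12) has the form $\mathbb E[e^{-t^2/(2\sigma^2)}(c_0+c_1t+c_2t^2)]$, with $\mathbb E|c_l|\le C[\phi]$ by Lemma 4. So the Fourier transform of $H$ at $\xi$ is at most $C[\phi](1+\xi^2)e^{-\xi^2/(2\kappa)}$ in magnitude. The integral $\int\chi H$ is the Fourier inversion formula for $H''(0)-H'(0)$ restricted to $|\xi|\le R$. This gives the bias bound.

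The conditional density of $y$ is at most $Ce^{-t^2/2}$, and $\mathbb E[y'^2\mid\Omega]\le1$. Lemma 4 also gives $\mathbb E(\phi(\zeta+t\beta)-\phi(\tilde\zeta))^2\le C(1+t^4)[\phi]^2$. Hence the second moment is at most $C[\phi]^2\int\chi^2\le CR^5[\phi]^2$, by Plancherel's identity. ∎

Let $\lambda=c_*\omega^2$ and $\ell=\log(1/\lambda)$. The small constant $c_*$ is chosen last, and the constants in the error bounds do not depend on it. Take $R^2=4\kappa\ell$, and from now on average both statistics over a batch of $\lceil\ell^{5/2}/\lambda^2\rceil$ pairs of tasks. For fixed $\phi,\psi$, the root-mean-square (RMS) errors are at most

$$C(\lambda/\ell)[\phi][\psi]\ \text{ for }\hat\Gamma(\phi,\psi),\qquad C\lambda[\phi]\ \text{ for }\hat b(\phi).\tag{13}$$

The algorithm has $C\ell$ rounds, each estimating at most $CN^2$ numbers over all nodes. We show that one batch estimates any such number within $C\lambda$ with probability at least $3/4$. Taking medians over $C\log(N\ell/\delta)$ fresh batches per round makes all estimates accurate with probability at least $1-\delta$. The total is $C\lambda^{-2}\ell^{7/2}\log(N\ell/\delta)$ tasks, within the stated bound.

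### D.2 Reduction to linear regression

The odd moments of $\zeta$ vanish, so

$$\langle x_k,\,h-\hat\mu^Tx\rangle=\big(\mathbb E[G](\mu-\hat\mu)\big)_k.$$

By (13), these numbers can be estimated within $C\lambda$. After $C\ell$ iterations of Lemma 3, we obtain $\hat\mu$ with $\|\hat\mu\|_2\le\kappa^2$ and $\|\hat\mu-\mu\|_2^2\le Cd\lambda^2\le C\lambda$.

Give each $k\in V$ the two features $x_k(1+2\hat\mu^Tx)$ and $x_k^2$. Let $\phi_\theta$ be their linear combination with coefficient blocks $\theta_k\in\mathbb R^2$. The linear part of $\phi_\theta$ determines the first coefficients, and its quadratic part then determines the second, so $[\phi_\theta]\asymp\|\theta\|_2$. By Lemma 4, the Gram matrix $\Gamma$ of the features has spectrum in $[c,C]$.

Put $\theta_k^*=(\mu_k,v_k)$. This block is zero for $k\notin\partial i$ and has norm at least $\omega^2/2$ for $k\in\partial i$. Moreover,

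$$h+(\hat\mu^Tx)^2=\phi_{\theta^*}+\big((\mu-\hat\mu)^Tx\big)^2 .$$

Therefore $\tilde b(\phi)=\hat b(\phi)+\hat\Gamma(\phi,(\hat\mu^Tx)^2)$ estimates $\langle\phi,\phi_{\theta^*}\rangle$ with RMS error at most $C\lambda[\phi]$.

### D.3 Least squares on a fixed set

Let $J\subseteq V$ with $|J|\le Cd\ell$. Let $\theta^J$ be the coefficients of the projection of $\phi_{\theta^*}$ onto the features in $J$, so $\|\theta^J\|_2\le C$. Estimate it by $\hat\theta^J=\hat\Gamma_{JJ}^{-1}\tilde b_J$, or by zero if the inverse does not exist.

Put $E=\hat\Gamma_{JJ}-\Gamma_{JJ}$ and $e=\tilde b_J-\hat\Gamma_{JJ}\theta^J$. Fix a coordinate $l$ and let $\gamma$ be the corresponding column of $\Gamma_{JJ}^{-1}$. Then

$$(\hat\theta^J-\theta^J)_l=\gamma^Te-(E\gamma)^T\hat\Gamma_{JJ}^{-1}e .$$

By (13) and Chebyshev's inequality, with probability at least $3/4$,

$$|\gamma^Te|\le C\lambda,\quad\|e\|_2\le C\sqrt{|J|}\,\lambda,\quad\|E\gamma\|_2\le C\sqrt{|J|}\,\lambda/\ell,\quad\|E\|_F\le C|J|\lambda/\ell .$$

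Here $|J|\lambda/\ell\le Cc_*$. For small $c_*$ it follows that $\|\hat\Gamma_{JJ}^{-1}\|_{\rm op}\le C$, and the error in coordinate $l$ is at most $C\lambda$.

### D.4 Forward selection

Start with $J=\emptyset$. In each round, estimate the scores $\tau_k=\|\theta_k^{J\cup\{k\}}\|_2$ for $k\notin J$. Add the $d$ indices with the largest estimates, or all remaining indices if there are fewer.

Let $\mathcal E(J)$ be the squared distance from $\phi_{\theta^*}$ to the span of the features in $J$. Suppose $T=\partial i\setminus J$ is nonempty. The Schur complement $\Gamma'$ of $\Gamma_{JJ}$ in $\Gamma$ has spectrum in $[c,C]$. With $g=\Gamma'\theta_T^*$,

$$\mathcal E(J)=g^T\theta^*_T\asymp\|\theta_T^*\|_2^2,\qquad\tau_k=\|(\Gamma'_{kk})^{-1}g_k\|_2\asymp\|g_k\|_2 .$$

In particular, $\|\tau_T\|_2\ge c\|\theta_T^*\|_2$. Let $T'$ be the $|T|$ indices with the largest estimated scores. All of them are added. Since $\|\theta_T^*\|_2\ge\sqrt{|T|}\,\omega^2/2$, for small $c_*$ we have

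$$\|\tau_{T'}\|_2\ge\|\tau_T\|_2-C\lambda\sqrt{|T|}\ge c\|\theta_T^*\|_2 .$$

So $\mathcal E$ decreases by at least $g_{T'}^T(\Gamma'_{T'T'})^{-1}g_{T'}\ge c\,\mathcal E(J)$.

Initially $\mathcal E\le C$, and $\mathcal E\ge c\omega^4$ while a neighbor is missing. After $C\ell$ rounds, therefore, $J\supseteq\partial i$ and $\theta^J=\theta^*$. Estimating $\theta^J$ once more and keeping the blocks of norm above $\omega^2/4$ returns $\partial i$. ∎

## Appendix E. Proof of Theorem 4

Keep $a,w,G$ as in Appendix D, and let $\varphi_G$ be the $\mathcal N(0,G)$ density. A sample has density

$$f(y,z)=(2\pi)^{-1/2}\,\mathbb E\Big[\sqrt{a-w^TGw}\;\varphi_G(z)\,e^{-ay^2/2-yw^Tz}\Big],\tag{14}$$

where the square root lies in $[1,\sqrt\kappa]$.

### E.1 Part (i)

Let $\Omega^-$ be the matrix of essential infima of the entries. By independence it belongs to the support of $P$. For $x$ with nonnegative coordinates, $R^{-2}\log f(Rx)\to-x^T\Omega^-x/2$ as $R\to\infty$. So $f$ determines $\Omega^-$, and hence the corresponding $w^-$ and $G^-$.

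Let $\psi_z(a,w)$ be the mean of $\sqrt{a-w^TGw}$ when the law of $G$ is reweighted by $\varphi_G(z)$. By (14) and independence,

$$\frac{f(y,z)}{f(0,z)}=\frac{\mathbb E[\psi_z(a,w)e^{-ay^2/2-yw^Tz}]}{\mathbb E\,\psi_z(a,w)}.\tag{15}$$

Up to a bounded factor, this reweighting tilts each entry of $\Omega_{VV}$ exponentially. As all coordinates of $z$ tend to $+\infty$, the reweighted law therefore concentrates at $G^-$. Hence $\psi_z$ converges uniformly on the support of $(a,w)$ to the known function $\psi(a,w)=\sqrt{a-w^TG^-w}\ge1$.

First fix $y>0$ and take $z=(R/y)\mathbf 1$. The factor $e^{-Rw^T\mathbf 1}$ concentrates $w$ at $w^-$. So (15) is asymptotic to

$$\gamma_R\,\mathbb E[\psi(a,w^-)e^{-ay^2/2}],$$

where $\gamma_R$ does not depend on $y$. Ratios at different $y$ determine this Laplace transform up to a constant factor. They therefore determine the law of $a$.

Next take $y=1/R$ and $z=R\theta$, where $\theta$ has positive coordinates. Then (15) converges to $\mathbb E[\psi(a,w)e^{-\theta^Tw}]/\mathbb E\psi(a,w)$. This determines the law of $w$ reweighted by the positive function $\mathbb E_a\psi(a,w)$, which is now known. The law of $w$ follows. Since $i$ was arbitrary, $P$ is determined.

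### E.2 Part (ii)

Let $\Phi_k(t)=\mathbb Ee^{-tw_k}$. By (14) and independence,

$$f(y,z)\asymp\mathbb E[\varphi_G(z)]\;\mathbb E[e^{-ay^2/2}]\prod_{k\in\partial i}\Phi_k(yz_k).\tag{16}$$

Let $\tau=\sqrt{C_*/\omega}$ for a large constant $C_*$, and put $r=1/(\tau d)$. For $J\subseteq V$ with $|J|\le2d$, $j\in J$ and $y_0,z_0\in\{0,\pm\tau\}$, let $\Pi(y_0,z_0)$ be the probability of the event

$$|y-y_0|\le r,\qquad|z_j-z_0|\le r,\qquad|z_k|\le r\ \text{ for }k\in J\setminus\{j\}.$$

Define

$$\Lambda(J,j)=\sum_{z_0=\pm\tau}\frac{\Pi(\tau,z_0)\,\Pi(0,0)}{\Pi(\tau,0)\,\Pi(0,z_0)} .$$

Suppose $J\supseteq\partial i$. Each $\log\Phi_k$ is $\kappa$-Lipschitz, so on the event above the product in (16) is within a factor $e^{3\kappa}$ of $\Phi_j(y_0z_0)$. The integrals of the other two factors depend only on $z_0$ and only on $y_0$, respectively, and cancel in $\Lambda$. With constants independent of $C_*$,

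$$\Lambda(J,j)\asymp\Phi_j(\tau^2)+\Phi_j(-\tau^2)=2\,\mathbb E\cosh(\tau^2w_j).$$

The right side equals $2$ if $j\notin\partial i$, and is at least $\tau^4\omega^2=C_*^2$ otherwise. For large $C_*$, a fixed threshold separates the two cases even when each $\Pi$ is known only within a factor of two.

Given $\Omega$, every marginal covariance has spectrum in $[1/\kappa,1]$. So for every $J$, each $\Pi$ is at least

$$(cr)^{2d+1}e^{-C\tau^2}\ge\exp\big(-C\omega^{-2}\log(e/\omega)\big).$$

Over all nodes there are at most $9N^{2d+2}$ such probabilities. By the multiplicative Chernoff bound, the stated number of tasks estimates all of them within a factor of two with probability at least $1-\delta$.

We finish with a neighborhood search in the style of [5]. Call a set $J_0\subseteq V$ of size at most $d$ *closed* if the estimate of $\Lambda(J,j)$ is below the threshold whenever $J\supseteq J_0$, $|J|\le2d$ and $j\in J\setminus J_0$. The set $\partial i$ is closed. A set that misses a neighbor is not closed, as the choice $J=J_0\cup\partial i$ shows. Hence $\partial i$ is the unique smallest closed set. ∎
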